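\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tY}{\tilde{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Adversarially Faulty Sensors: Approximate List Decoding of Gaussian Measurements up to the Information-Theoretic Limit from a Bounded Number of Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the same sensors measure several unknown signals, the readings can reveal which sensors are faulty. Message passing exploits this for random faults with a known distribution. We treat the worst case: an adversary who knows the signals and the iid Gaussian $M\times N$ measurement matrix chooses a fraction $\epsilon$ of the sensors, possibly a large majority, and dictates their readings. For $M/N\to\alpha>1$ and $\epsilon<\frac{L}{L+1}(1-1/\alpha)$, we give a polynomial-time spectral algorithm that returns at most $L$ estimates, one of which has mean square error below any prescribed constant. The signals must be independent of the matrix, have known total power, and have stable rank above a constant that depends on the accuracy but not on $N$. Above this bound on $\epsilon$, no algorithm succeeds. We deduce exact recovery for noiseless measurements with gross faults. We also obtain the sharp measurement rate for Gauss--Bernoulli signals, using a product of two random matrices, even if each working sensor has an unknown strictly increasing response. For an iid matrix and faults independent of the signals, the phase transition of perfectly calibrated message passing is reached with a list of bounded size.
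\end{abstract}

\section{Introduction}

A defect in a sensor usually outlasts a single acquisition. Blind calibration takes advantage of this by processing $P$ unknown signals together. Sch\"ulke, Caltagirone and Zdeborov\'a \cite{SCZ} introduced the Cal-AMP algorithm for this purpose and applied it to the \emph{faulty sensors} problem, in which a fraction $\epsilon$ of the sensors outputs Gaussian noise. In their experiments, as $P$ grows, the phase transition approaches that of an algorithm which is told where the faults are. With enough signals, a faulty sensor seems to cost no more than a missing one.

Their algorithm uses the distribution of the faults. A malfunctioning or compromised device need not follow any such distribution. A group of sensors may, for instance, report consistent measurements of other signals, or tailor its errors to the measurement matrix. For a single signal and a Gaussian matrix, decoding by linear programming \cite{CT} fails once the fraction of such errors exceeds about $0.239$, however many sensors there are \cite{DMT}. When most sensors are faulty, one can only hope for a short list of candidates, and the published algorithms for that task need far more measurements than unknowns \cite{KKK,RY,BK}.

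We show that, for overdetermined Gaussian measurements, the phenomenon observed in \cite{SCZ} survives in the worst case. For every $\epsilon<1$ and $\kappa>0$, it suffices that $(1+\kappa)N$ sensors work. A bounded number of signals of dimension $N$ can then be recovered in polynomial time, to any fixed accuracy and up to a bounded list. The list has the smallest possible size, except possibly at the boundary values of $\epsilon$. For example, with $40\%$ of the sensors under adversarial control, any measurement rate $\alpha>5$ gives a single estimate. With $90\%$, any $\alpha>10$ gives a bounded list.

The main tool is a fact about random matrices. Take a centered random projector and multiply it entrywise by a positive semidefinite matrix with bounded diagonal and no dominant eigenvalue. The product has a bounded number of large eigenvalues, even if the second factor is chosen after seeing the first. This reduces the search for the working sensors to a bounded sequence of choices among a bounded number of eigenvectors.

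\section{Faulty sensors: Model and notations}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\odot$ for the entrywise product. Vectors are divided entrywise. Row $\mu$ of a matrix $B$ is $B_\mu$, and $B_S$ consists of the rows in $S$. The indicator vector of $S$ is $\one_S$. The diagonal matrix with diagonal $u$ is $D_u$, and $D_S=D_{\one_S}$. The \emph{stable rank} of $X$ is $\|X\|_F^2/\|X\|^2$. We take $N\to\infty$ with $M/N\to\alpha$, and ``whp'' means with probability tending to one.

\subsection{Measurement process}

The columns of $X\in\R^{N\times P}$ are the signals. Unless stated otherwise, $F\in\R^{M\times N}$ has iid $\NN(0,1/N)$ entries. The ideal readings are $Z=FX$. The noise $W\in\R^{M\times P}$ is independent of $F$ and has iid $\NN(0,\Delta)$ entries, with $\Delta\ge0$.

The decoder receives $F$ and readings $Y\in\R^{M\times P}$. It does not know the set $I$ of working sensors. We call $(Y,I)$ \emph{$\zeta$-admissible} if
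\begin{equation}\label{eq:adm}
|I|\ge(1-\epsilon)M,\qquad \|(Y-FX-W)_I\|_F\le\zeta\sqrt{NP}.
\end{equation}
Thus the rows outside $I$ are arbitrary, and even the working rows may be slightly perturbed. The mean square error (MSE) of an estimate $\hat X$ is $\|\hat X-X\|_F^2/(NP)$. As in \cite{SCZ}, \emph{Gauss--Bernoulli signals} of density $\rho\in(0,1]$ have iid entries with law $(1-\rho)\delta_0+\rho\,\NN(0,1)$.

\subsection{The threshold}

\begin{theorem}\label{thm:main}
Let $\alpha>1$, let $L\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:threshold}
0<\epsilon<\frac{L}{L+1}\Big(1-\frac1\alpha\Big).
\end{equation}
There is a constant $C_0=C_0(\alpha,\epsilon,L)$ with the following property. Fix $\zeta\in(0,1/2]$ and $\Delta\le\zeta$. Let $X$ be any deterministic matrix with $\|X\|_F^2=NP$ and stable rank at least $\zeta^{-11}$. Then whp over $(F,W)$, simultaneously for all $\zeta$-admissible pairs $(Y,I)$, Algorithm~\ref{alg} returns at most $L$ matrices, one of which has MSE at most $C_0\zeta$.

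The probability tends to one uniformly in $X$ and $P$. The algorithm performs a number of least-squares fits and spectral decompositions that does not depend on $N$ or $P$.
\end{theorem}

For fixed $P$, a standard Gaussian $X$ has stable rank $P-o(1)$ and $\|X\|_F^2=(1+o(1))NP$ whp. The small error in normalization is absorbed by \eqref{eq:adm}, so the theorem applies as soon as $P\ge2\zeta^{-11}$. The next proposition, with $\rho=1$, shows that \eqref{eq:threshold} is sharp for these signals.

\begin{proposition}\label{prop:converse}
Let $X$ be Gauss--Bernoulli with any fixed $P\ge1$, let $F$ be any matrix independent of $X$, and suppose that
\[
g:=\rho-\alpha\Big(1-\frac{L+1}{L}\epsilon\Big)_+>0 .
\]
There is a randomized way of changing at most $\epsilon M$ rows of $FX$ against which every decoder returning $L$ matrices fails: with probability at least $1/(L+1)-o(1)$, all its outputs have MSE at least $g/3$.
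\end{proposition}

For $L=1$, condition \eqref{eq:threshold} reads $(1-2\epsilon)\alpha>1$. As $L\to\infty$ it becomes $(1-\epsilon)\alpha>1$, which is also the threshold for dense signals when $I$ is known.

\subsection{Technical conditions}

\begin{itemize}
\item The faults and their locations may depend on $F$, $X$ and $W$. The signals may not depend on $F$, and all rows of $F$ are known correctly.
\item The theorem gives a small error averaged over the signals. Exact recovery against all faults would solve the single-signal problem, because a decoder can always append $P-1$ signals of its own with correct readings. Section~\ref{sec:exact} gives exact recovery for gross faults.
\item The constants are not optimized. The number of fits is $\exp(O(\zeta^{-8}\log(1/\zeta)))$, so we make no claim that the algorithm is practical.
\end{itemize}

\subsection{Relation to Cal-AMP and to other existing work}

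The state evolution of a vector version of Cal-AMP was derived in \cite{GBKZ}. Like \cite{SCZ}, that work concerns random sensor parameters drawn independently of the matrix and the signals.

The case $P=1$ is a form of list-decodable linear regression. The algorithms of \cite{KKK,RY} use $N^{\mathrm{poly}(1/(1-\epsilon))}$ samples, and \cite{DKPPS} proves statistical-query lower bounds. The closest earlier result for several signals is list-decodable subspace recovery \cite{BK}. Applied to the points $(F_\mu,Y_\mu)$, it gives a small relative error for large $P$, from order $(N\log N)^{16}$ samples. The related spectral algorithm of \cite{DKLPP} uses a number of samples quadratic in the dimension. These works also allow the faulty rows of $F$ to be corrupted, which we do not. In our model, Theorem~\ref{thm:main} brings the number of sensors down to linear in $N$, with the optimal constant. Regression from batches \cite{DJKS,DKKLP} is a different model: each source has several measurement vectors and there is one signal.

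In the language of coding theory, we decode an interleaved random linear code. Collaborative decoding is known for Reed--Solomon codes with random errors \cite{BKY}. It is also known for general codes when the error rows are linearly independent \cite{MK,DE}, which here would require $P\ge\epsilon M$. Efficient list decoding up to capacity is known for structured codes over finite fields; see for example \cite{GR,Jer}. Our matrix has no such structure. Condition \eqref{eq:threshold} is the generalized Singleton bound of \cite{ST}. Its attainability by random codes over large fields, without regard to computation, was proved in \cite{BGM,GZ,AGL}.

Several ingredients are borrowed. The descent in Section~\ref{sec:scheme} is the argument behind weak regularity lemmas \cite{FK,TTV}, which were applied to list decoding in \cite{JST}. Searching among a few eigenvectors is as in \cite{ABS}. Appendix~\ref{app:A} combines Maurey's sampling method with the entropy inequality used for random matrices in \cite{Oli}. The first step of Appendix~\ref{app:B} is the hypergraph reduction of \cite{GZ,AGL}. To our knowledge, the test of Section~\ref{sec:test} and Lemma~\ref{lem:hadamard} are new.

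\section{The decoding algorithm}

We first construct a quadratic form that nearly vanishes on the working sensors, but whose total sum detects a poor least-squares fit. We then show that this form has few large eigenvalues. These two facts give an update scheme for weights on the sensors. Finally, we reduce the resulting list to $L$ elements.

In Sections \ref{sec:test}--\ref{sec:list}, the matrices $X,Y,Z,W$ are divided by $\sqrt P$, so that $\|X\|_F^2=N$. Constants $C,c>0$ depend only on $\alpha,\epsilon,L$ and may change from line to line. We set
\[
b=\tfrac13(1-\epsilon-1/\alpha),\qquad r=\zeta^{-11},\qquad k=\lceil\zeta^{-3}\rceil,\qquad \beta=b\zeta/k .
\]
A set $S$ of sensors is \emph{large} if $|S|\ge(1-\epsilon-2b)M=(1/\alpha+b)M$. For large $N$, such a set has $|S|>N$, and $F_S$ almost surely has rank $N$. Standard Gaussian estimates give, whp,
\begin{equation}\label{eq:basic}
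\|F\|\le C,\qquad \max_\mu\big|\|F_\mu\|^2-1\big|\le\zeta,\qquad \|W\|_F^2\le2\zeta M .
\end{equation}

We also use concentration on the rotation group \cite[Ch.~5]{Meckes}. If $O$ is uniform on $SO(n)$ with $n\ge3$, a function of $O$ that is $1$-Lipschitz for the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$, where $c$ is absolute. The function $\tr(B_1OB_2O^T)$ has Lipschitz constant at most $2\|B_1\|\|B_2\|_F$. Hence, for symmetric $B_2$,
\begin{equation}\label{eq:rot}
\Pr\Big(\Big|\tr(B_1OB_2O^T)-\frac{\tr B_1\,\tr B_2}{n}\Big|>t\,\|B_1\|\|B_2\|_F\Big)\le2e^{-cnt^2}.
\end{equation}

\subsection{A quadratic test for the working sensors}\label{sec:test}

Let $\chi$ project each row of a matrix onto the unit ball. Let $\tY$ be obtained from $\chi(Y)$ by setting to zero all singular values larger than $\sqrt{N/k^3}$. Since $\|\chi(Y)\|_F^2\le M$, we have $\tY=\chi(Y)(\Id-\Pi)$ for an orthogonal projector $\Pi$ of rank at most $k^3M/N$. Whatever the readings are,
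\begin{equation}\label{eq:pre}
\|\tY_\mu\|\le1\ \text{ for all }\mu,\qquad \|\tY\|^2\le N/k^3 .
\end{equation}
For a large set $S$, let $\Pi_S$ be the projector of $\R^S$ onto the orthogonal complement of the range of $F_S$. Define
\begin{gather*}
\res(S)=\|\Pi_S\tY_S\|_F^2,\qquad K_S=\Pi_S-\big(1-N/|S|\big)\Id,\\
A_S=\big(F_SF_S^T-\tY_S\tY_S^T\big)\odot K_S .
\end{gather*}
Here $\res(S)$ is the squared residual of the least-squares fit on $S$. Since $\Pi_SF_S=0$, the bounds \eqref{eq:basic} and \eqref{eq:pre} give
\begin{equation}\label{eq:total}
\one^TA_S\one=-\res(S)-\Big(1-\frac N{|S|}\Big)\big(\|F_S\|_F^2-\|\tY_S\|_F^2\big)\le-\res(S)+\zeta M .
\end{equation}
On the working sensors, the same quadratic form is small.

\begin{lemma}\label{lem:honest}
Whp, the following holds for all $\zeta$-admissible pairs $(Y,I)$.
\begin{enumerate}
\item[(a)] $\|(\tY-Z-W)_I\|_F\le C\zeta\sqrt N$.
\item[(b)] $|u^TA_Su|\le C\zeta N$ for every large $S$ and every $u\in[0,1]^S$ supported on $I\cap S$.
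\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rows of $V=Z+W$ are iid centered Gaussian vectors with covariance $\Sigma=X^TX/N+(\Delta/P)\Id$. We have $\tr\Sigma=1+\Delta$, and $\|\Sigma\|\le2/r$ because $\|X\|^2\le N/r$ and $P\ge r$. Therefore
\[
\E(\|V_\mu\|-1)^2\le\E(\|V_\mu\|^2-1)^2=\Delta^2+2\|\Sigma\|_F^2\le\Delta^2+8/r .
\]
Chevet's inequality gives $\E\|V\|\le\sqrt{\tr\Sigma}+\sqrt{M\|\Sigma\|}$. Both $\|\chi(V)-V\|_F$ and $\|V\|$ are $\sqrt{2/r}$-Lipschitz functions of the underlying standard Gaussian variables. Gaussian concentration thus gives, whp,
\[
\|\chi(V)-V\|_F\le C(\Delta+r^{-1/2})\sqrt N,\qquad \|V\|\le C\sqrt{N/r}.
\]
Now write $(\tY-V)_I=(\chi(Y)-V)_I(\Id-\Pi)-V_I\Pi$. As $\chi$ is $1$-Lipschitz,
\begin{equation}\label{eq:close}
\|(\tY-V)_I\|_F\le\|(Y-V)_I\|_F+C\big(\Delta+\sqrt{k^3/r}\big)\sqrt N .
\end{equation}
The first term is at most $\zeta\sqrt N$, and $k^3/r\le8\zeta^2$. This proves (a).

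(b) Let $T=D_uK_SD_u$, extended by zeros to an $M\times M$ matrix. Then $\|T\|\le1$ and
\[
u^TA_Su=\tr(F^TTF)-\tr(\tY^TT\tY).
\]
Since $T$ is supported on $I\times I$ and $\|\tY\|_F\le\sqrt M$, part (a) lets us replace $\tY$ by $V$ at a cost of $C\zeta N$. Moreover $|\tr(W^TTW)|\le2\zeta M$. It remains to bound
\begin{equation}\label{eq:two}
\tr(W^TTZ)\qquad\text{and}\qquad \tr(Z^TTZ)-\tr(F^TTF).
\end{equation}
We do so for all $T=D_uK_SD_{u'}$ with $u,u'\in[0,1]^S$. Both expressions are bilinear in $(u,u')$, so it suffices to consider $u,u'\in\{0,1\}^S$. This leaves at most $8^M$ triples $(S,u,u')$. Fix one of them, and work on the event $\|F\|\le C$.

Given $F$, the first expression is a centered Gaussian variable of variance at most $(\Delta/P)\|Z\|_F^2\le CN/r$.

For the second, replace $F$ by $FO$, where $O$ is independent and uniform on $SO(N)$. This preserves the law of $F$ and leaves $\|F\|$, $T$ and $\tr(F^TTF)$ unchanged. The term $\tr(Z^TTZ)$ becomes $\tr(F^TTF\,OXX^TO^T)$. Its mean over $O$ is $\tr(F^TTF)$, because $\tr XX^T=N$. We apply \eqref{eq:rot}, using $\|XX^T\|_F\le N/\sqrt r$.

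In both cases, the modulus exceeds $tN/\sqrt r$ with probability at most $2e^{-ct^2N}$. A large constant $t$ permits a union bound over the triples. Since $r^{-1/2}\le\zeta$, this proves (b).
\end{proof}

\subsection{Few large eigenvalues in the large $N$ limit}

The adversary controls a constant fraction of the rows and columns of $A_S$, possibly most of them. The next lemma limits what can be done with that control. It is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:hadamard}
Let $k\ge2$ and $n\ge k^3$ be integers, and let $\lambda\ge1$. Let $K$ be a random symmetric $n\times n$ matrix with $\tr K=0$ and $\|K\|\le1$, whose law is invariant under orthogonal conjugation. With probability at least $1-2e^{-\lambda n}$, the following holds simultaneously for all positive semidefinite $Q$ with
\[
\max_\mu Q_{\mu\mu}\le1,\qquad \|Q\|\le n/k^3 :
\]
fewer than $k^2$ eigenvalues of $Q\odot K$ exceed $C\sqrt{\lambda\log k/k}$. Here $C$ is an absolute constant.
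\end{lemma}

For a fixed large $S$, the range of $F_S$ is uniformly distributed, so the lemma applies to $K_S$ and to $-K_S$. We take $\lambda=2\alpha$ and a union bound over the at most $2^M$ sets $S$. By \eqref{eq:basic} and \eqref{eq:pre}, both $F_SF_S^T/2$ and $\tY_S\tY_S^T$ are allowed choices of $Q$ when $N$ is large. We combine the two terms of $A_S$ using Weyl's inequality and Schur's bound $\|Q\odot K\|\le\|K\|\max_\mu Q_{\mu\mu}$. Since $\sqrt{\log k/k}\le C\zeta$, we obtain, whp, for all $Y$ and all large $S$:
\begin{equation}\label{eq:spectrum}
\|A_S\|\le3,\qquad\text{and fewer than $2k^2$ eigenvalues of $A_S$ exceed $C\zeta$.}
\end{equation}

\subsection{Resulting update scheme}\label{sec:scheme}

The algorithm maintains weights $w\in[0,1]^M$ as an estimate of $\one_I$. To $w$ we associate the set $S=S(w)=\{\mu:w_\mu\ge b\}$ and a few \emph{directions} in $\R^M$:
\begin{itemize}
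\item the vector $\one_{S^c}/\sqrt M$;
\item if $S$ is large, the vectors $d_j=b\,\xi_j/w$ on $S$, extended by zero, for $0\le j\le2k^2$. Here $\xi_0=A_S\one/(3\sqrt M)$, and $\xi_1,\dots,\xi_{2k^2}$ are orthonormal eigenvectors for the $2k^2$ largest eigenvalues of $A_S$.
\end{itemize}
On the event \eqref{eq:spectrum}, every direction has norm at most $1$. The constants $C_1$ and $\Lambda$ in the algorithm depend only on $\alpha,\epsilon,L$ and are fixed in Section~\ref{sec:list}.

\begin{algorithm}[h]
\caption{List decoding with adversarially faulty sensors}\label{alg}
\textbf{Initialization:} divide $Y$ by $\sqrt P$, compute $\tY$, and start a tree at $w=\one$.

\textbf{Main loop:} grow the tree to depth $\lceil\beta^{-2}\rceil$. The children of $w$ are the vectors $w\pm\beta\sqrt M\,d$, clipped entrywise to $[0,1]$, where $d$ runs over the directions of $w$. At each node with $S=S(w)$ large, compute the least-squares candidate $\hat X=F_S^{+}\tY_S$.

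\textbf{Selection:} put $\tau=C_1\sqrt{\zeta N}$. Keep a candidate if the $\lceil(1-\epsilon)M\rceil$ smallest squared row norms of $F\hat X-\tY$ sum to at most $\tau^2$.

\textbf{Result:} choose a maximal family of kept candidates with pairwise Frobenius distances larger than $\Lambda\tau$. Return these candidates multiplied by $\sqrt P$.
\end{algorithm}

\begin{lemma}\label{lem:descent}
Whp, for every $\zeta$-admissible pair $(Y,I)$, the tree contains a node whose set $S$ satisfies $|I\setminus S|\le2bM$ and $\res(S)\le C\zeta N$.
\end{lemma}

\begin{proof}
Suppose that a direction $d$ of $w$ satisfies $|\langle\one_I-w,d\rangle|\ge\beta\sqrt M$. With the appropriate sign,
\[
\|w\pm\beta\sqrt M\,d-\one_I\|^2\le\|w-\one_I\|^2-\beta^2M ,
\]
and clipping does not increase the distance to $\one_I$. At the root, the squared distance is at most $M$. Following such steps, we therefore reach a node $w$ of the tree at which
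\begin{equation}\label{eq:stop}
|\langle\one_I-w,d\rangle|<\beta\sqrt M\qquad\text{for all directions $d$ of $w$.}
\end{equation}
The first direction gives $|I\setminus S|\le\sum_{\mu\notin S}w_\mu+\beta M\le2bM$. In particular, $S$ is large.

On $S$, put $u=b\,\one_I/w$ and $v=u-b\one=b(\one_I-w)/w$. Then $u\in[0,1]^S$ is supported on $I$, and $\|v\|^2\le M$. Also $\langle v,\xi_j\rangle=\langle\one_I-w,d_j\rangle$. Thus \eqref{eq:stop} and \eqref{eq:spectrum} give
\[
|v^TA_S\one|\le3\beta M,\qquad
v^TA_Sv\le C\zeta M+3\sum_{j=1}^{2k^2}\langle v,\xi_j\rangle^2\le C\zeta M+6k^2\beta^2M .
\]
Both bounds are at most $C\zeta N$. Expanding $u=b\one+v$ and using Lemma~\ref{lem:honest}(b), we get
\[
-b^2\,\one^TA_S\one=-u^TA_Su+2b\,v^TA_S\one+v^TA_Sv\le C\zeta N .
\]
By \eqref{eq:total}, $\res(S)\le C\zeta N$.
\end{proof}

The set $S$ need not be close to $I$. It may retain faulty sensors whose readings are almost correct.

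\subsection{Reducing the list to $L$ estimates}\label{sec:list}

The following stable form of the generalized Singleton bound is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:list}
Assume \eqref{eq:threshold}. There is $\Lambda=\Lambda(\alpha,\epsilon,L)$ such that, for each fixed $\Gamma$, whp the following holds for all $P$, all $Y$ and all $\tau>0$. Suppose that $X^0,\dots,X^L$ have pairwise Frobenius distances at most $\Gamma\tau$, and that
\[
\|(FX^j-Y)_{I_j}\|_F\le\tau\qquad\text{for some sets with } |I_j|\ge(1-\epsilon)M .
\]
Then two of them are at distance at most $\Lambda\tau$.
\end{lemma}

As a first consequence, whp,
\begin{equation}\label{eq:smin}
\|F_Sh\|\ge c\|h\|\qquad\text{for all large $S$ and all }h\in\R^N .
\end{equation}
To see this, use the lemma with $L=1$, with $\Gamma=2\Lambda$, and with a fault fraction strictly between $(\epsilon+2b)/2$ and $(1-1/\alpha)/2$. Suppose that $\|h\|=2\Lambda$ and $\|F_Sh\|\le1$. Let $y$ equal $Fh$ on half of $S^c$ and zero elsewhere. Each of the vectors $0$ and $h$ then fits $y$ within $\tau=1$ on $S$ together with one half of $S^c$. This contradicts the lemma.

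\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat X$ be the candidate at the node given by Lemma~\ref{lem:descent}. By \eqref{eq:basic} and Lemma~\ref{lem:honest}(a),
\[
\|F_{I\cap S}(\hat X-X)\|_F\le\sqrt{\res(S)}+\|(\tY-Z)_I\|_F\le C\sqrt{\zeta N}.
\]
The set $I\cap S$ is large, so \eqref{eq:smin} gives $\|\hat X-X\|_F\le C\sqrt{\zeta N}$. It follows that $\|(F\hat X-\tY)_I\|_F\le C_1\sqrt{\zeta N}$ for a suitable $C_1$. With this choice of $C_1$, the candidate $\hat X$ is kept.

By maximality, some chosen candidate is within $\Lambda\tau$ of $\hat X$, and hence within $C\sqrt{\zeta N}$ of $X$. This is the required error bound. By \eqref{eq:pre} and \eqref{eq:smin}, all candidates have Frobenius norm at most $C\sqrt N$. Lemma~\ref{lem:list}, applied to $\tY$ with $\Gamma=C/\sqrt\zeta$, shows that at most $L$ are chosen. Finally, each node has at most $4k^2+4$ children and the depth is $\lceil\beta^{-2}\rceil$, so the size of the tree is bounded independently of $N$ and $P$.
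\end{proof}

\subsection{Comparison to an arbitrary decoder}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Choose disjoint sets of sensors $J_0,\dots,J_L$, each of size $\lfloor M\min(\epsilon/L,1/(L+1))\rfloor$. Let $J$ contain the remaining sensors. Then $|J|/N\to\rho-g$.

The adversary draws $j_*$ uniformly from $\{0,\dots,L\}$ and sets $X^{j_*}=X$. It draws the other $X^j$ independently from the conditional law of $X$ given $F$, the support of $X$, and $F_JX$. It reports $F_JX$ on $J$ and $F_{J_j}X^j$ on each $J_j$. At most $\epsilon M$ rows are changed. The $X^j$ are conditionally iid, and $j_*$ is independent of $(F,Y,X^0,\dots,X^L)$.

Conditionally, each $X^j$ is a standard Gaussian vector on the same affine space. The dimension of that space is at least the size of the support minus $P|J|$, which is $(g-o(1))NP$ whp. All pairwise squared distances are therefore at least $(2g-o(1))NP$ whp. Since $4g/3<2g$, no estimate has MSE below $g/3$ for two of the $X^j$. A list of $L$ estimates thus misses at least one index, and $j_*$ is a missed index with probability at least $1/(L+1)$.
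\end{proof}

\section{Examples of applications}

We return to the normalization of Section 2. We count each least-squares fit, spectral decomposition and linear program as a polynomial-time operation.

\subsection{Gross faults}\label{sec:exact}

\begin{corollary}
Assume \eqref{eq:threshold} and fix $\gamma>0$. Let $X$ be deterministic, with $\|X\|_F^2=NP$ and stable rank at least a constant $r_0(\alpha,\epsilon,L,\gamma)$. Whp, a polynomial-time algorithm returns at most $L$ matrices, one of which equals $X$, simultaneously for all $(Y,I)$ with
\[
|I|\ge(1-\epsilon)M,\qquad Y_I=Z_I,\qquad \|Y_\mu-Z_\mu\|\ge\gamma\sqrt P\quad\text{for all }\mu\notin I .
\]
\end{corollary}

\begin{proof}
For each output $\hat X$ of Algorithm~\ref{alg}, let $S=\{\mu:\|Y_\mu-F_\mu\hat X\|<\gamma\sqrt P/2\}$. For each column $y$ of $Y$, minimize $\|(y-Fx)_S\|_1$ over $x$.

Consider the output with MSE at most $C_0\zeta$. Every $\mu\in S\triangle I$ has $\|F_\mu(\hat X-X)\|\ge\gamma\sqrt P/2$, so $|S\triangle I|\le C\zeta N/\gamma^2$. Take $\zeta$ small enough that this is at most $bM$.

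Fix $h\neq0$ and delete the $\lfloor bM\rfloor$ entries of $F_{S\cap I}h$ of largest modulus. The remaining indices form a large set. By \eqref{eq:smin}, some remaining entry has modulus at least $c\|h\|/\sqrt M$, and therefore so does every deleted entry. This gives the first of the bounds
\[
\|F_{S\cap I}h\|_1\ge c\sqrt N\,\|h\|,\qquad \|F_{S\setminus I}h\|_1\le C\gamma^{-1}\sqrt{\zeta N}\,\|h\| ,
\]
and the second follows from the Cauchy--Schwarz inequality. For small $\zeta$, the first quantity exceeds the second. Moving from a true column $x$ to $x+h$ then strictly increases the objective.
\end{proof}

\subsection{Gain calibration and sparse signals}

Suppose now that a working sensor reports $Y_{\mu l}=\varphi_\mu(Z_{\mu l})$, where $\varphi_\mu$ is an unknown strictly increasing function. This includes the positive gains studied in \cite{SCZ}, as well as offsets and nonlinear responses. The faulty sensors remain arbitrary.

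\begin{corollary}\label{cor:sparse}
Let the signals be Gauss--Bernoulli of density $\rho$, and suppose that $\epsilon>0$ and
\begin{equation}\label{eq:sparse}
\alpha\Big(1-\frac{L+1}{L}\epsilon\Big)>\rho .
\end{equation}
For every $\delta>0$, there are a constant $P_0$ and a random matrix $F$ with the following property. For fixed $P\ge P_0$, whp a polynomial-time algorithm returns at most $L$ matrices, one of which has MSE at most $\delta$. This holds simultaneously for all strictly increasing responses and all readings of at most $\epsilon M$ faulty sensors.

If $\rho=1$, the matrix $F$ is iid Gaussian. If $\rho<1$, it is the product of an iid Gaussian matrix and a spatially coupled matrix.
\end{corollary}

\begin{proof}
If $\rho<1$, choose $\rho'\in(\rho,1)$ below the left side of \eqref{eq:sparse}. By \cite[Theorem 1.6]{DJM}, there are random $m\times N$ matrices $B$, with $m/N\to\rho'$, for which a fixed number of AMP iterations recovers a signal $x$ from $Bx$ with MSE at most $\delta/8$ whp. Their column norms are bounded above and below, and their construction has bounded operator norm whp.

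The Onsager coefficients of these iterations converge by state evolution \cite{DJM,JM}. We replace them by their limits, which changes the iterates by $o(\sqrt N)$. The Gauss--Bernoulli posterior-mean denoisers are Lipschitz. The resulting decoder is therefore a Lipschitz function of its input, with a constant independent of $N$. If $\rho=1$, we take $\rho'=1$, $B=\Id$ and the identity decoder.

Rescale $B$ so that $\rho\|B\|_F^2=m$. Let $F=GB$, where $G$ is an independent $M\times m$ matrix with iid $\NN(0,1/m)$ entries. Then $Z=GU$ with $U=BX$, and Chebyshev's inequality gives $U^TU/m\to\Id$ in probability. The choice of $\rho'$ ensures \eqref{eq:threshold} for $G$, whose measurement rate is $\alpha/\rho'$.

To remove the responses, let $g_{(1)}\le\dots\le g_{(P)}$ be the order statistics of $P$ independent standard Gaussian variables. In each row of $Y$, replace the $j$-th smallest entry by $\E g_{(j)}$. For a working sensor, this gives the same result as applying the replacement to $Z_\mu$. The rows of $Z$ are conditionally iid Gaussian with covariance $U^TU/m$. By the law of large numbers, the mean squared change that the replacement makes in the entries of $Z$ tends to
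\[
e_P=\frac1P\sum_{j=1}^P\mathrm{Var}\,g_{(j)} .
\]
This is half the expected squared Wasserstein distance between two independent Gaussian empirical measures, so $e_P\to0$ as $P\to\infty$.

Fix $\zeta$. For all large $P$, the transformed readings are whp $\zeta$-admissible for the signals $U\sqrt{mP}/\|U\|_F$, and these signals have stable rank at least $\zeta^{-11}$. Theorem~\ref{thm:main} gives at most $L$ matrices, one of which satisfies $\|\hat U-U\|_F^2\le2C_0\zeta mP$. Apply the Lipschitz decoder to the columns of each. Choosing first $\zeta$ small and then $P_0$ large gives the claim.
\end{proof}

\textbf{Perfect calibration:} Proposition~\ref{prop:converse} applies to every matrix, even when the responses are known. The threshold \eqref{eq:sparse} is therefore sharp. As $L\to\infty$ it tends to $\alpha=\rho/(1-\epsilon)$, the counting bound for a decoder that knows the faults, the responses and the supports.

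\subsection{Readings unrelated to the signals}

We finally consider the setting of the experiments in \cite{SCZ}: an iid matrix, sparse signals, and faulty readings that carry no information on the signals. Let $\alpha_{\rm CS}(\rho)$ be the rate above which the state evolution of noiseless Bayesian AMP tends to zero error. The faulty readings may have any distribution, and may depend on each other and on $F$. Here $\alpha<1$ is allowed.

\begin{theorem}\label{thm:unrelated}
Let $F$ be iid Gaussian and let $X$ be Gauss--Bernoulli of density $\rho<1$. Let $I$ be deterministic with $|I|/M\to1-\epsilon$, let $Y_I=Z_I$, and let $(F,Y_{I^c})$ be independent of $X$. Suppose that $a:=(1-\epsilon)\alpha>\alpha_{\rm CS}(\rho)$.

For every $\delta>0$ there are constants $P_0$ and $L_0$ such that, for fixed $P\ge P_0$ and large $N$, a polynomial-time algorithm returns at most $L_0$ matrices. With probability at least $1-\delta$, one of them has MSE at most $\delta$.
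\end{theorem}

\begin{proof}
Constants may now depend on $\alpha,\epsilon,\rho$.

\emph{Locating the working sensors.} For this step, divide $X,Y,Z$ by $\sqrt{\rho P}$. Let $K=FF^T-(\|F\|_F^2/M)\Id$, so that $\|K\|\le C$ whp. Form $\tY$ as before, now removing the singular values above $\sqrt{M/k^3}$, and put $A=(\tY\tY^T)\odot K$. By Lemma~\ref{lem:hadamard} applied to $K/\|K\|$, we can choose the constant $k$ so that whp fewer than $k^2$ eigenvalues of $A$ exceed $a/2$. Since $X^TX/N\to\Id/P$, the computation leading to \eqref{eq:close} gives, whp,
\begin{equation}\label{eq:close2}
\|\chi(Z)-Z\|_F+\|(\tY-Z)_I\|_F\le C\sqrt{N/P}.
\end{equation}

We have $(A\one_I)_\mu=\langle\chi(Y)_\mu,(KD_I\tY)_\mu\rangle$. By \eqref{eq:close2}, the vector $A\one_I$ is within $C\sqrt{N/P}$ of the vector with entries
\[
\xi_\mu=\langle\chi(Y)_\mu,\,p_\mu X\rangle,\qquad\text{where } p_\mu=(KD_IF)_\mu\text{ and }\|p_\mu\|\le C .
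\]
Condition on $(F,Y_{I^c})$. For $\mu\notin I$, independence gives $\E\xi_\mu^2\le C/P$. For $\mu\in I$, the variable $\xi'_\mu=\langle F_\mu X,p_\mu X\rangle$ is a sum of $P$ independent terms. Its variance is at most $C/P$. Its mean is
\[
K_{\mu\mu}\|F_\mu\|^2+\sum_{\nu\in I\setminus\{\mu\}}\langle F_\mu,F_\nu\rangle^2 ,
\]
which whp equals $a+o(1)$ uniformly in $\mu$. Moreover $\xi_\mu=\xi'_\mu/\max(1,\|Z_\mu\|)$, so $|\xi_\mu-a|\le|\xi'_\mu-a|+a(\|Z_\mu\|-1)_+$. Markov's inequality and \eqref{eq:close2} now give, with probability at least $1-\delta/2-o(1)$,
\[
\|A\one_I-a\one_I\|^2\le CN/(\delta P).
\]

Fix $\eta\in(0,1)$. For large $P$, this bound puts $\one_I$ within $\eta\sqrt M$ of the span of the eigenvectors of $A$ with eigenvalue above $a/2$. That span has dimension less than $k^2$. Take an $\eta\sqrt M$-net of its ball of radius $\sqrt M$, of size at most a constant $L_0$, and threshold each net point at $1/2$. One of the resulting sets $S$ satisfies $|S\triangle I|\le16\eta^2M$.

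\emph{Reconstructing the signals.} Restore the original scale, and let $\bar Y$ denote the row-clipped readings on that scale. For each candidate set $S$ and each column $y$ of $\bar Y$, run
\[
s^t=y-Fx^t+o_ts^{t-1},\qquad x^{t+1}=f_t\big(x^t+a^{-1}F^TD_Ss^t\big),
\]
starting from $x^0=0$ and $s^{-1}=0$. Here $f_t$ are the Lipschitz posterior-mean denoisers of AMP at rate $a$, and $o_t$ are its limiting Onsager coefficients.

We compare this with the reference run $(x_*^t,s_*^t)$ that uses the set $I$ and the true column $z$ of $Z$. By state evolution \cite{BM}, the reference run has MSE at most $\delta/8$ whp after a fixed number $T$ of steps. Also by \cite{BM}, the empirical distribution of $s_*^t$ on $I$ converges together with its second moment. Outside $I$, the entries of $s_*^t$ are iid centered Gaussian variables given $(F_I,X)$, with variance bounded whp. Consequently, whp,
\[
\|(s_*^t)_{S\triangle I}\|\le\eta'\sqrt N\qquad\text{for all $t\le T$ and all columns,}
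\]
where $\eta'\to0$ as $\eta\to0$. We also have
\[
\|D_Ss^t-D_Is_*^t\|\le\|D_S(s^t-s_*^t)\|+\|(s_*^t)_{S\triangle I}\| .
\]
Induction on $t$ therefore gives $\|x^T-x_*^T\|\le C_T(\|(y-z)_S\|+\eta'\sqrt N)$.

To bound the data error, use \eqref{eq:close2} on $S\cap I$. On $S\setminus I$, use the clipping and the identity $s_*^0=z$. This gives $\|(\bar Y-Z)_S\|_F^2\le C(1/P+\eta^2+\eta'^2)NP$. Choosing first $\eta$ small and then $P_0$ large completes the proof.
\end{proof}

\textbf{Perfect calibration:} AMP with known faults has its transition at $\alpha_{\rm CS}(\rho)/(1-\epsilon)$. Theorem~\ref{thm:unrelated} shows that this line, which Cal-AMP approaches numerically in \cite{SCZ}, can be reached up to a bounded list without knowing the law of the faulty readings.

\section{Conclusion}

For overdetermined Gaussian measurements and a large enough constant number of signals, approximate recovery from adversarially faulty sensors has no computational gap. For every list size, a spectral algorithm succeeds up to the point where recovery becomes impossible.

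Two questions remain open. The first is whether an iterative algorithm with moderate constants can replace our search tree. The second concerns sparse signals measured by an iid matrix with $(1-\epsilon)\alpha<1$, against an adversary who knows both the signals and the matrix. Corollary~\ref{cor:sparse} changes the matrix, and Theorem~\ref{thm:unrelated} restricts the adversary. We do not know whether the line $\alpha_{\rm CS}(\rho)/(1-\epsilon)$ can be reached in polynomial time without doing either.

\appendix

\section{Spectrum of $Q\odot K$}\label{app:A}

We prove Lemma~\ref{lem:hadamard}. All constants in this appendix are absolute, and $\langle K,B\rangle=\tr(KB)$ for symmetric $B$. The plan is to write the relevant test matrix as an average of random matrices, each built from only $2k$ vectors, and to control all such averages at once.

\paragraph{An inequality valid for all averages.}
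Consider tuples $\omega=(H,s,g_1,\dots,g_k,h_1,\dots,h_k)$, with $H\subset\{1,\dots,n\}$ and $s\in\{1,2\}$. If $s=1$, the vectors lie in $\R^H$ and are extended by zero. If $s=2$, they lie in $\R^n$. Put
\[
\hat Q=\frac1k\sum_{i=1}^kg_ig_i^T,\qquad \hat R=\frac1k\sum_{i=1}^kh_ih_i^T .
\]
Let $B(\omega)$ retain the entries of $\hat Q\odot\hat R$ in $H\times H$ if $s=1$, and those outside $H\times H$ if $s=2$. Its other entries are zero. Define $f(\omega)=\langle K,B(\omega)\rangle^2/\|B(\omega)\|_F^2$, with $0/0=0$. Let $\pi$ be the law under which $(H,s)$ is uniform and all coordinates of the vectors are iid $\NN(0,k^2)$.

By the invariance of $K$, its zero trace, and \eqref{eq:rot}, we have $\E_K e^{cnf(\omega)}\le2$ for every $\omega$, provided $c$ is small enough. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-\lambda n}$,
\[
\log\E_\pi e^{cnf}\le\lambda n .
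\]
Fix $K$ in this event. For every probability law $\nu$ on the tuples, the Gibbs variational inequality gives $cn\,\E_\nu f\le\KL(\nu\|\pi)+\lambda n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gibbs}
\langle K,\E_\nu B\rangle^2\le C\,\E_\nu\|B\|_F^2\,\Big(\frac{\KL(\nu\|\pi)}{n}+\lambda\Big).
\end{equation}
The law $\nu$ is allowed to depend on $K$.

\paragraph{Choice of the averages.}
Let $Q$ be as in the lemma, and let $u_1,\dots,u_{k^2}$ be any orthonormal vectors. Define
\[
R=\frac{n}{k^2}\sum_{j=1}^{k^2}u_ju_j^T,\qquad Q'=Q+\frac{\Id}{k},\qquad R'=R+\frac{\Id}{k}.
\]
Write $r_i=R'_{ii}$ and $H=\{i:r_i>k^2\}$. Then
\begin{equation}\label{eq:sizes}
\begin{gathered}
\sum_ir_i\le2n,\qquad |H|\le\frac{2n}{k^2},\qquad \|R'\|_F\le\frac{2n}{k},\\
|Q'_{ij}|\le2,\qquad \sum_j(Q'_{ij})^2\le\|Q'\|\,Q'_{ii}\le\frac{4n}{k^3}.
\end{gathered}
\end{equation}
For $s=1,2$, let $\nu_s$ be the law with these fixed values of $H$ and $s$, under which $g_1,\dots,g_k\sim\NN(0,Q')$ and $h_1,\dots,h_k\sim\NN(0,R')$ are independent. When $s=1$, the vectors are restricted to $H$. Then
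\[
\E_{\nu_1}B+\E_{\nu_2}B=Q'\odot R' .
\]

\paragraph{Relative entropies.}
If a $d\times d$ covariance matrix satisfies $\Sigma\succeq\Id/k$ and $\tr\Sigma\le2n$, then
\[
\KL\big(\NN(0,\Sigma)\,\|\,\NN(0,k^2\Id)\big)=\frac12\Big(\frac{\tr\Sigma}{k^2}-d+\log\frac{k^{2d}}{\det\Sigma}\Big)\le\frac n{k^2}+\frac32d\log k .
\]
There are $2k$ vectors, and fixing $(H,s)$ costs $(n+1)\log2$. Taking $d=|H|$ for $s=1$ and $d=n$ for $s=2$, we get
\begin{equation}\label{eq:KL}
\KL(\nu_1\|\pi)\le Cn,\qquad \KL(\nu_2\|\pi)\le Cnk\log k .
\end{equation}

\paragraph{Second moments.}
Wick's formula gives $\E\hat Q_{ij}^2\le(Q'_{ij})^2+8/k$ and $\E\hat R_{ij}^2\le(R'_{ij})^2+2r_ir_j/k$. By independence,
\[
\E(\hat Q_{ij}\hat R_{ij})^2\le8(R'_{ij})^2+\frac{16\,r_ir_j}{k^2}+\frac{2(Q'_{ij})^2r_ir_j}{k}.
\]
By \eqref{eq:sizes}, the first two terms sum to at most $Cn^2/k^2$ over all pairs $(i,j)$. The third sums to at most $Cn^2/k$ over $H\times H$. Outside $H\times H$, at least one of $r_i,r_j$ is at most $k^2$, so the third term sums there to at most
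\[
4k\sum_ir_i\sum_j(Q'_{ij})^2\le\frac{32n^2}{k^2}.
\]
This is the step that uses the bound on $\|Q\|$. We have shown that
\begin{equation}\label{eq:moments}
\E_{\nu_1}\|B\|_F^2\le Cn^2/k,\qquad \E_{\nu_2}\|B\|_F^2\le Cn^2/k^2 .
\end{equation}

\paragraph{Conclusion.}
Inserting \eqref{eq:KL} and \eqref{eq:moments} in \eqref{eq:gibbs} gives $|\langle K,Q'\odot R'\rangle|\le Cn\sqrt{\lambda\log k/k}$. The matrix $Q'\odot R'-Q\odot R$ is diagonal and nonnegative, with trace at most $3n/k$. Since $\|K\|\le1$, it follows that
\[
\frac1{k^2}\sum_{j=1}^{k^2}u_j^T(Q\odot K)u_j=\frac1n\langle K,Q\odot R\rangle\le C\sqrt{\frac{\lambda\log k}{k}} .
\]
Taking for the $u_j$ the leading $k^2$ eigenvectors of $Q\odot K$ proves the lemma. \qed

\section{Number of well-separated fits}\label{app:B}

We prove Lemma~\ref{lem:list}, first for $P=1$. By scaling, take $\tau=\sqrt N$. Suppose that $x_0,\dots,x_L$ satisfy the hypotheses and that all their pairwise distances exceed $\Lambda\sqrt N$, where $\Lambda>3$. Put $q=(1-\frac{L+1}{L}\epsilon)M$. By \eqref{eq:threshold}, $q\ge(1+\kappa)N$ for some $\kappa>0$ and all large $N$. The constants $C$ below do not depend on $\Lambda$ or $\Gamma$.

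\paragraph{A well-connected subfamily.}
Let $e_\mu=\{j:\mu\in I_j\}$. For $J\subset\{0,\dots,L\}$, define $\psi(J)=\sum_\mu(|e_\mu\cap J|-1)_+$. Then
\[
\psi(\{0,\dots,L\})\ge\sum_j|I_j|-M\ge qL .
\]
Choose an inclusion-minimal $J$ with $|J|\ge2$ and $\psi(J)\ge q(|J|-1)$. For any partition of $J$ into parts $J_1,\dots,J_p$, minimality gives
\begin{equation}\label{eq:connected}
\sum_\mu\big(\#\{i:e_\mu\cap J_i\ne\emptyset\}-1\big)_+=\psi(J)-\sum_i\psi(J_i)\ge q(p-1).
\end{equation}
Relabel $J$ as $\{0,\dots,m\}$, replace $e_\mu$ by $e_\mu\cap J$, and translate the vectors so that $x_0=0$. There are at most $e^{CN}$ possible families $(e_\mu)_{\mu\le M}$. For a fixed family satisfying \eqref{eq:connected}, define
\[
\mathcal E(x)=\sum_\mu\ \sum_{\substack{i<j\\ i,j\in e_\mu}}\big(F_\mu(x_i-x_j)\big)^2,\qquad
\mathcal Z=\int_{\mathcal D}e^{-\mathcal E(x)/2}\,dx_1\cdots dx_m .
\]
Here $\mathcal D$ is the set on which all pairwise distances among $0,x_1,\dots,x_m$ lie between $(\Lambda-2)\sqrt N$ and $(\Gamma+2)\sqrt N$.

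The supposed configuration has $\mathcal E\le CN$, because $\|F_{I_i\cap I_j}(x_i-x_j)\|\le2\sqrt N$. On the event $\|F\|\le C$, moving each of $x_1,\dots,x_m$ by a vector in $[-1,1]^N$ keeps $\mathcal E\le CN$ and stays in $\mathcal D$. The existence of the configuration therefore implies, for one of the families,
\begin{equation}\label{eq:Zlower}
\mathcal Z\ge e^{-CN}.
\end{equation}

\paragraph{Expectation at a fixed configuration.}
Fix $x\in\mathcal D$. Reorder the points, keeping $x_0=0$ first, so that $x_j$ is a remaining point closest to $E_{j-1}=\mathrm{span}(x_0,\dots,x_{j-1})$. Put
\[
h_j=\max\big(1,\dist(x_j,E_{j-1})/\sqrt N\big),\qquad 1\le j\le m .
\]
Write a nonempty $e_\mu$ as $\{v_0<\dots<v_s\}$, and reveal the Gaussian variables $F_\mu(x_{v_i}-x_{v_0})$ for $i=1,\dots,s$ in order. For every $j$ with $v_{i-1}<j\le v_i$, the conditional variance of the $i$-th variable is at least
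\[
\dist(x_{v_i},E_{j-1})^2/N\ge\dist(x_j,E_{j-1})^2/N ,
\]
where the inequality comes from the choice of the order. A Gaussian variable $\xi$ with variance $\sigma^2$ and any mean satisfies $\E e^{-\xi^2/2}\le(1+\sigma^2)^{-1/2}$. As the rows of $F$ are independent,
\[
-\log\E e^{-\mathcal E(x)/2}\ge\sum_\mu\sum_{i}\ \max_{v_{i-1}<j\le v_i}\log h_j .
\]

For $t\ge0$, cut $\{0,\dots,m\}$ into intervals just before each $j$ with $\log h_j>t$. For a given $\mu$, the number of indices $i$ whose maximum exceeds $t$ is one less than the number of intervals met by $e_\mu$. By \eqref{eq:connected}, these numbers sum over $\mu$ to at least $q\,\#\{j:\log h_j>t\}$. Integrating over $t$ gives
\[
\E e^{-\mathcal E(x)/2}\le\prod_{j=1}^mh_j^{-q}.
\]

\paragraph{Integration.}
For each of the $m!$ possible orders, integrate over $x_m,x_{m-1},\dots,x_1$ in turn. The component of $x_j$ in $E_{j-1}$ lies in a space of dimension less than $L$ and has norm at most $(\Gamma+2)\sqrt N$. It contributes a factor polynomial in $N$. The orthogonal component lies in a space of dimension $d\le N$. Let $\mathcal V_d\le(2\pi e)^{N/2}$ be the volume of the ball of radius $\sqrt N$ in $\R^d$. That component contributes at most
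\[
\int_{\R^d}\max\big(1,\|\xi\|/\sqrt N\big)^{-q}d\xi=\mathcal V_d\,\frac{q}{q-d}\le e^{CN}.
\]
For $j=1$, the constraint $\|x_1\|\ge(\Lambda-2)\sqrt N$ improves this bound to $e^{CN}(\Lambda-2)^{N-q}$. Hence, for $N$ large in terms of $\Gamma$,
\[
\E\mathcal Z\le e^{CN}(\Lambda-2)^{-\kappa N}.
\]
Take $\Lambda$ to be a large constant. Markov's inequality and a union bound over the families then exclude \eqref{eq:Zlower} whp. This proves the case $P=1$; call its constant $\Lambda_1$.

\paragraph{Several signals.}
Let $g$ be a standard Gaussian vector in $\R^P$. For any matrix $B$ with $\|B\|_F=1$ and any $t>1$, we have $\Pr(\|Bg\|>t)\le t^{-2}$. We also have $\Pr(\|Bg\|<1/t)\le\sqrt e/t$, because $\E e^{-t^2\|Bg\|^2/2}\le(1+t^2)^{-1/2}$. With $t=10(L+1)^2$, a union bound shows that some $g$ satisfies, for all $i\neq j$,
\[
\|(FX^j-Y)_{I_j}\,g\|\le t\tau,\qquad
\frac{\|X^i-X^j\|_F}{t}\le\|(X^i-X^j)g\|\le t\,\|X^i-X^j\|_F .
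\]
Apply the case $P=1$ to the vectors $X^jg$ and the readings $Yg$, with tolerance $t\tau$. This proves the lemma with $\Lambda=t^2\Lambda_1$. \qed

\end{document}
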